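# WHEN IS RANDOMIZED SUBSPACE NEWTON ATTRACTED TO A SADDLE POINT? A SHARP THRESHOLD FOR THE SKETCH SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The anchored randomized subspace Newton method computes its anchor by Gaussian sketch-and-project steps in the metric of the Hessian $H$. On a nonconvex problem this "metric" can be indefinite, and existing theory does not say whether the steps converge. The same iteration is the linearization of unregularized randomized subspace Newton at a saddle point. We show that it has a phase transition in the sketch size $r$. Let $D(\theta)=\operatorname{tr}H(H+\theta I)^{-1}$, and let $r_c$ be the infimum of $\max\{D(\theta),D(2\theta)\}$ over the shifts for which $H+2\theta I$ has the inertia of $H$. For indefinite Hessians of bounded condition number in high dimension $n$, the iteration diverges exponentially when $r\le(1-\varepsilon)r_c$ and converges linearly when $r\ge(1+\varepsilon)r_c$. The saddle is avoided almost surely in the first case and is locally attracting in the second. For $H=\operatorname{diag}(1,\dots,1,-1)$, the threshold is asymptotically $2n/3$. Under a regularity condition that allows ill-conditioning, we also determine the almost sure rate and exhibit saddles that attract sketches with $r\ll n$.

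## 1 INTRODUCTION

Randomized subspace Newton (RSN) methods solve

$$\min_{x\in\mathbb R^n}f(x)$$

by restricting each Newton equation to a random subspace (Gower et al., 2019). The anchored method ARS-RN (Anonymous, 2027) enlarges this subspace by an approximate Newton direction, called the anchor, and converges superlinearly near nondegenerate minimizers.

The outer step of ARS-RN is regularized, but the Kaczmarz-type loop that computes the anchor is not. This loop inverts Gaussian compressions $RHR^\top$ of the current Hessian, whatever its inertia. The global theorem for ARS-RN does not use the accuracy of the anchor, and the local theorem assumes $H\succ0$. Neither describes the loop in the nonconvex region.

**Prior work on definite systems.** For $H\succ0$, the loop is a sketch-and-project method and converges for every sketch size (Gower & Richtárik, 2015). Dereziński et al. (2020) and Dereziński & Rebrova (2024) give sharp estimates of its expected projection. The closest work to our rate calculation is LeJeune et al. (2024), who derive first- and second-order deterministic equivalents for the sketched inverse of a positive semidefinite matrix. Our one-step formula has the same algebraic form. Spectra of indefinite compressions are studied by Silverstein & Bai (1995) and Fan & Johnstone (2022).

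**Prior work on indefinite systems.** Newton's method is attracted to nondegenerate saddles (see Dauphin et al., 2014), whereas gradient and block coordinate descent avoid them (Lee et al., 2019). Chen et al. (2023; 2025) prove avoidance for randomized coordinate gradient descent through a positive Lyapunov exponent, and we adopt that viewpoint. The Ostrowski–Reich theorem says that successive over-relaxation (SOR) on a symmetric matrix with positive diagonal converges only if the matrix is positive definite (Ostrowski, 1954). Brust & Saunders (2024) allow indefinite weights in a sketching solver, and obtain finite termination from structured sketches that grow.

Table 1: Behavior at a nonsingular indefinite Hessian.

| Method | Reference | Behavior |
|---|---|---|
| Newton | classical | attracted |
| SOR with positive diagonal | Ostrowski (1954) | not convergent |
| Randomized coordinate gradient | Chen et al. (2023; 2025) | repelled |
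| Gaussian RSN and the anchor loop | this work | repelled below $r_c$, attracted above $r_c$ |

**A limitation of existing analyses.** The results on definite systems and on descent methods rely on a quantity that decreases at every step. When $RHR^\top$ is indefinite, the objective is no longer such a quantity. Each step is an oblique projection, and its norm can be arbitrarily large. This leads to our question:

> *For which sketch sizes does the anchor loop solve an indefinite Newton equation, so that RSN inherits Newton's attraction to saddles?*

**Contributions of this work.** We identify the critical sketch size for every step length in $(0,2)$. For bounded condition number, we prove both sides of the transition with no further spectral assumption, down to $r=1$ (Theorem 3.2). In particular, when $r\ll n$, running the anchor loop longer at a well-conditioned indefinite Hessian makes its error exponentially larger. Under a regularity condition, we compute the rate and prove attraction with no bound on the condition number other than $r\gtrsim\log^3(n\kappa)$ (Theorem 3.1).

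**Notations.** The matrix $H$ is symmetric and nonsingular, with eigenvalues $\lambda_i$ and $\kappa=\|H\|\|H^{-1}\|$. We assume $1\le r\le n-2$ and fix a step length $\omega\in(0,2)$. For a positive vector $b$, let $\|x\|_b^2=\sum_ib_ix_i^2$. Positive constants $c,C$ may change from line to line. They depend only on $\omega$ and on the fixed parameters of the statement at hand.

## 2 ALGORITHM AND CRITICAL SKETCH SIZE

Let $R,R_1,R_2,\dots$ be independent $r\times n$ matrices with i.i.d. $\mathcal N(0,1/r)$ entries.

**(i) The anchor loop.** To solve $Hy=g$, iterate

$$y_k=y_{k-1}-\omega R_k^\top(R_kHR_k^\top)^{-1}R_k(Hy_{k-1}-g).\tag{1}$$

For $\omega=1$, this is Algorithm 2 of Anonymous (2027). At step $k$, the error is multiplied by an independent copy $T_k$ of

$$T=I-\omega\Pi,\qquad \Pi=R^\top(RHR^\top)^{-1}RH.$$

**(ii) Unregularized RSN.** The same matrices linearize the iteration

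$$x_k=x_{k-1}-\omega R_k^\top\big(R_k\nabla^2f(x_{k-1})R_k^\top\big)^\dagger R_k\nabla f(x_{k-1})\tag{2}$$

at a stationary point with Hessian $H$. Both iterations are governed by the top Lyapunov exponent

$$\gamma=\lim_{m\to\infty}\ell_m/m,\qquad \ell_m=\mathbb E\log\|T_m\cdots T_1\|.$$

**Proposition 2.1.** *(a) For every $y_0\ne H^{-1}g$, we have $k^{-1}\log\|y_k-H^{-1}g\|\to\gamma$ almost surely.*

*(b) Let $f\in C^2$, $\nabla f(x_\ast)=0$ and $\nabla^2f(x_\ast)=H$. If $\gamma>0$, then $\mathbb P(x_k\to x_\ast)=0$ for every $x_0\ne x_\ast$. If $\gamma<0$, then the probability that $x_k\to x_\ast$ geometrically tends to one as $x_0\to x_\ast$.*

**(iii) The critical size.** Define

$$D(\theta)=\sum_i\frac{\lambda_i}{\lambda_i+\theta},\qquad \mathcal I=\{\theta:1+\theta/\lambda_i>0\text{ for all }i\},\qquad a=\frac2{2-\omega}.$$

The interval $\mathcal I$ consists of the shifts that preserve the inertia of $H$. On it, $D$ is positive and convex, and $D(0)=n$. The critical sketch size is

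$$\boxed{\,r_c=\inf_{\theta:\ a\theta\in\mathcal I}\max\{D(\theta),D(a\theta)\}.\,}\tag{3}$$

We always have $r_c\le n$. For definite $H$, we have $r_c=0$, in agreement with the classical theory.

## 3 THEORETICAL CONVERGENCE ANALYSIS

Complete proofs are given in Appendices A and B.

### 3.1 The rate under a regularity condition

For real $\theta$ with $-\theta$ outside the spectrum of $H$, write

$$u_i=\frac{\lambda_i}{\lambda_i+\theta},\qquad \bar u_i=1-u_i,\qquad t_i=1-\omega u_i,\qquad \chi=1-\frac1r\sum_iu_i^2.$$

**Condition 3.1 ($K$-regularity).** There is a real $\theta$ such that $D(\theta)=r$, $\max_i|u_i|\le K$, $\sum_i|u_i|\le Kr$, and $\chi\ge1/K$.

Under this condition, let $\rho$ be the unique solution above $\max_it_i^2$ of $\Psi(\rho)=1$, where

$$\Psi(s)=\frac{\omega^2}{\chi r}\sum_i\frac{u_i^2\bar u_i^2}{s-t_i^2}.$$

**Lemma 3.1.** *At most one root of $D(\theta)=r$ has $\chi>0$. For this root, $\max_i|t_i|<1$ if and only if $a\theta\in\mathcal I$, and in that case*

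$$1-\Psi(1)=\frac{D(\theta)-D(a\theta)}{(a-1)\chi r}.\tag{4}$$

*Moreover, $\rho<1$ if and only if $r>r_c$.*

**Theorem 3.1.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$, and let $(H,r)$ be $K$-regular.*

*(a) If $n\kappa\le r^K$ and $r\ge C$, then $|\gamma-\tfrac12\log\rho|\le\varepsilon$.*

*(b) If $r\ge(1+\varepsilon)r_c$ and $r\ge C\log^3(n\kappa)$, then all $u_i$ are positive and $\gamma\le-c\min_iu_i$.*

*Proof sketch.* One step multiplies the $i$-th eigencomponent by $t_i$ and adds noise. The squared components evolve by a diagonal matrix plus a rank-one matrix, whose spectral radius is $\rho$. We follow this evolution for a large multiple of $\log r$ steps, and a small-ball estimate transfers the result to infinite time. Part (b) needs relative error bounds, because $\min_iu_i$ can be tiny. □

### 3.2 The sharp threshold

Below $r_c$, Condition 3.1 can fail: the equation $D(\theta)=r$ may have no suitable real root, or the root may approach a pole. The next two propositions cover these cases and the case of small sketches.

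**Proposition 3.1.** *For every $\kappa_0$, there are $\delta,c>0$ such that $\gamma\ge cr/n$ whenever $H$ is indefinite, $\kappa\le\kappa_0$, $r\le\delta n$, and $n$ is sufficiently large.*

**Proposition 3.2.** *Consider a sequence of pairs $(H,r)$ with $n\to\infty$, $\kappa\le\kappa_0$ and $r/n\to\alpha\in(0,1)$. If $\gamma$ is bounded above along the sequence, then a subsequence is $K$-regular for some fixed $K$.*

*Proof sketch.* If the limiting spectrum of $RHR^\top$ has infinite inverse second moment, every vector is strongly amplified. Otherwise there is a limiting real shift $\theta$. If eigenvalues of $H$ approach $-\theta$, the component in their joint eigenspace is strongly amplified. □

Combining these results gives the main theorem.

**Theorem 3.2.** *For every $\kappa_0\ge1$ and $\varepsilon\in(0,1)$, there are $n_0$ and $c>0$ such that, for all $n\ge n_0$ and all indefinite $H$ with $\kappa\le\kappa_0$,*

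$$r\le(1-\varepsilon)r_c\ \Longrightarrow\ \gamma\ge c\,\frac rn,\qquad\qquad r\ge(1+\varepsilon)r_c\ \Longrightarrow\ \gamma\le-c.$$

## 4 EXPLICIT EXAMPLES

We take $\omega=1$ unless stated otherwise.

**Perfectly conditioned saddles.** Let $H=\operatorname{diag}(I_p,-I_q)$ with $p\ge q\ge1$. Then $D(\theta)=p/(1+\theta)+q/(1-\theta)$. By convexity, the infimum in (3) is attained where $D(\theta)=D(2\theta)$, at the root in $[0,1/2)$ of $(p-q)(1+2\theta^2)=3n\theta$. Substitution gives

$$r_c=\frac n2+\frac{\sqrt{n^2+32pq}}6.$$

Thus a single negative eigenvalue raises the required sketch size from $1$ to about $2n/3$. For general $\omega$ and $q=o(n)$, we get $r_c\sim2n/(4-\omega)$, so no fixed damping brings the threshold below $n/2$.

**Balanced saddles.** If $\operatorname{tr}H^{-1}=0$, then $D'(0)=0$ and hence $r_c=n$. For bounded $\kappa$ and large $n$, even a sketch of size $0.99n$ is repelled.

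**Decaying spectra.** Let $H=\operatorname{diag}(1,2^{-2},\dots,(n-1)^{-2},-\nu)$, where $\nu\to0$ and $\nu^{-1}\le n\le\nu^{-10}$. For $\theta\asymp\nu$, the positive eigenvalues contribute $(1+o(1))\pi/(2\sqrt\theta)$ to $D(\theta)$. The constraint in (3) is $2\theta<\nu$, so

$$r_c\sim\frac{\pi}{\sqrt{2\nu}}\ll n.$$

Suppose $r/r_c\to x\in(0,\infty)$ with $x\neq1/\sqrt2$. Then Condition 3.1 holds with $\theta\sim\nu/(2x^2)$ and $\chi\to1/2$. For $x>1$, Theorem 3.1(b) gives attraction. For $x<1$, we have $\rho>t_n^2\to(2x^2-1)^{-2}>1$, and Theorem 3.1(a) gives repulsion. Spectral decay, which favors small sketches at minimizers, therefore also lets small sketches converge to saddles.

## 5 CONCLUSION

At an indefinite Hessian, the anchor loop and unregularized RSN switch from divergence to convergence at the sketch size (3). This is consistent with the guarantees for ARS-RN, but it shows that at well-conditioned indefinite Hessians, with $r\ll n$, its inner loop does not solve the Newton equation.

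We have not resolved the window $(1\pm\varepsilon)r_c$, and for unbounded $\kappa$ our results require Condition 3.1. The sketch distribution also matters: with $\omega=1$, coordinate sketches solve any nonsingular diagonal system in finitely many steps.

## A PROPERTIES OF THE RANDOM PROJECTIONS

The law of $R$ is rotation invariant, and $\Pi$ is unchanged when $H$ is multiplied by a nonzero scalar. We therefore take $H$ diagonal with $1/\kappa\le|\lambda_i|\le1$, and replace $H$ by $-H$ when convenient. Let $V=\operatorname{range}(R^\top)$, and let $w_j$ be the $j$-th column of $R$. We use three standard facts.

**(F1)** A nonzero polynomial $P$ of degree at most two in independent Gaussians satisfies $\mathbb P(|P|\le s\|P\|_{L^2})\le C\sqrt s$, with $C$ absolute (Carbery & Wright, 2001). Hence $\mathbb E\log|P|\ge\log\|P\|_{L^2}-C$.

**(F2)** For a unit vector $e$, the variable $\beta=1-\operatorname{dist}(e,V)^2$ has law $\mathrm{Beta}(\frac r2,\frac{n-r}2)$, so $\mathbb E\beta=r/n$ and $\mathbb E\beta^2\le3r^2/n^2$. The $L^2$ norm of $\log\operatorname{dist}(e,V)$ is at most $C\log n$. It is at most $C_\delta r/n$ if $r\le(1-\delta)n$ and $n$ is large. Since $Te\in e+V$, we have $\|Te\|\ge\operatorname{dist}(e,V)$.

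**(F3)** Let $W$ be an orthonormal basis of a uniformly random subspace of dimension at most $\delta n$, and let $S$ be symmetric. With probability at least $1-2e^{-\delta n}$,

$$\|W^\top SW-n^{-1}(\operatorname{tr}S)I\|\le C_0\sqrt\delta\,\|S\|.$$

This follows from concentration on the sphere and a $\frac14$-net.

**Lemma A.1.** *The matrix $RHR^\top$ is almost surely invertible. Both $\log^+\|(RHR^\top)^{-1}\|$ and $\log^+\|T\|$ have $L^2$ norm at most $C\log(n\kappa)$.*

*Proof.* We argue by induction on the number of rows. Let $\xi^\top$ be the last row of $R$, and let $\Pi_0$ be the projection built from the other rows, with $\Pi_0=0$ if $r=1$. The matrix $S=H(I-\Pi_0)$ is symmetric of rank $n-r+1\ge3$. Its nonzero singular values are at least $1/\kappa$, since those of a projection are at least one.

The Schur complement for the last entry of $RHR^\top$ is $\xi^\top S\xi$. By (F1), it is almost surely nonzero, and the last coordinate vector $x$ satisfies

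$$\mathbb P\big(|x^\top(RHR^\top)^{-1}x|\ge\kappa rs\big)\le C/\sqrt s.$$

By rotation invariance, this holds for every fixed unit $x$. Polarization and a union bound over the entries give the claim for the inverse. Gaussian tails for $\|R\|$ then give the claim for $T$. □

By Lemma A.1, (F2) and Cauchy–Schwarz, an event of probability $p$ contributes at most $Cm\sqrt p\log(n\kappa)$ to an expected logarithmic gain over $m$ steps. We use this to discard rare events.

The next lemma compares the norm of a product with its action on a fixed vector. Small-ball comparisons of this kind are a known device (see Hanin & Jiang, 2025).

**Lemma A.2.** *For every unit $e$ and every $m$,*

$$\mathbb E\log\|T_{m+1}\cdots T_1e\|\ge\ell_m-C\log(n\kappa),\qquad \gamma\ge\frac{\ell_m-C\log(n\kappa)}{m+1}.\tag{5}$$

*Proof.* Let $v$ be a top right singular vector of $T_{m+1}\cdots T_2$, which is independent of $T_1$. For the first inequality, it suffices to show $\mathbb E\log|v^\top Te|\ge-C\log(n\kappa)$ for fixed unit $v$ and $e$.

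In the preceding notation, $\Pi=\Pi_0+H^{-1}S\xi\xi^\top S/(\xi^\top S\xi)$. Hence

$$v^\top Te=\frac{\xi^\top N\xi}{\xi^\top S\xi},\qquad N=c_0S-\frac\omega2(pq^\top+qp^\top),$$

where $c_0=v^\top(I-\omega\Pi_0)e$, $p=SH^{-1}v$ and $q=Se$. Since $S$ has three singular values at least $1/\kappa$, we have $\|N\|\ge|c_0|/\kappa$. Therefore

$$\tfrac\omega2\|p\|\|q\|\le\|N\|+|c_0|\|S\|\le(1+\kappa\|S\|)\|N\|.$$

The kernel of $S$ lies in $V$, so $\|Sx\|\ge\operatorname{dist}(x,V)/\kappa$ for all $x$. By (F2), $\mathbb E\log(\|p\|\|q\|)\ge-C\log(n\kappa)$. By Lemma A.1, $\mathbb E\log^+\|S\|\le C\log(n\kappa)$. Now apply (F1) to the numerator and Jensen's inequality to the denominator, conditionally on the other rows.

Iterating the first inequality over independent blocks gives the second. □

In particular, $m^{-1}\mathbb E\log\|T_m\cdots T_1e\|\to\gamma$. This gives a **drift principle**: a bound on $\mathbb E\log(\|Te\|'/\|e\|')$ that is uniform in $e$, for any norm $\|\cdot\|'$, is also a bound on $\gamma$. For lower bounds, a nonzero seminorm suffices.

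**Proof of Proposition 2.1.** (a) The upper bound is the theorem of Furstenberg & Kesten (1960), which gives $k^{-1}\log\|T_k\cdots T_1\|\to\gamma$ almost surely. For the lower bound, apply (5) and the martingale strong law to blocks of length $m+1$, whose logarithmic gains have bounded conditional second moments. Incomplete blocks contribute $o(k)$ by Borel–Cantelli. Then let $m\to\infty$.

(b) Take $x_\ast=0$ and a ball $B$ around it on which $\|\nabla^2f-H\|\le1/(2\kappa)$. Modify (2) by using the step $x\mapsto Tx$ outside $B$. By (F2) and Lemma A.1, the logarithmic gain of a step is bounded in $L^2$, uniformly over $x\neq0$.

Choose $m$ such that $\mathbb E\log\|T_m\cdots T_1e\|$ has the sign of $\gamma$ and modulus at least $2$ for every unit $e$. If $x\to0$ and $x/\|x\|\to e$, the $m$-step image of $x$, divided by $\|x\|$, tends almost surely to $T_m\cdots T_1e$. By uniform integrability and compactness, the expected $m$-step logarithmic gain has the sign of $\gamma$ and modulus at least $1$ on a smaller ball $B'$. Decompose $\log\|x_{km}\|$ into this drift and a martingale with bounded conditional variances.

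Let $\gamma>0$. The martingale is $o(k)$, so the modified process almost surely does not converge to $0$. The iterates of (2) are almost surely nonzero by (F2). If they converge to $0$, they follow the modified dynamics from some time on. A countable union over that time proves the claim.

Let $\gamma<0$. By the Hájek–Rényi and Chebyshev inequalities, the following holds with probability tending to one as $L\to\infty$, uniformly in $x_0$: for all $k$, both the martingale after $k$ blocks and the largest logarithmic gain within the next block are at most $L+k/4$. Suppose that $e^{2L}\|x_0\|$ is less than the radius of $B'$. On this event, induction gives $\|x_j\|\le e^{2L-k/2}\|x_0\|$ for $km\le j\le(k+1)m$, and the modification is never used. □

## B PROOFS FOR THEORETICAL CONVERGENCE ANALYSIS

At a root of $D(\theta)=r$, we have $0<|\theta|\le1+n/r$, and

$$\chi r=\sum_iu_i\bar u_i=-\theta D'(\theta),\qquad |u_i|\ge\frac r{3n\kappa}.\tag{6}$$

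Comparing terms also gives

$$D(s\theta)\le D(\theta)/s\qquad(\theta\in\mathcal I,\ 0<s\le1).\tag{7}$$

### B.1 Proof of Lemma 3.1

Two distinct roots $\theta,\tilde\theta$ satisfy $0=(1-\theta/\tilde\theta)\sum_iu_i(1-\tilde u_i)$, so $\sum_iu_i\tilde u_i=r$. By Cauchy–Schwarz, they cannot both have $\chi>0$.

Next, $|t_i|<1$ means $1+\theta/\lambda_i=1/u_i>\omega/2$, which is equivalent to $1+a\theta/\lambda_i>0$. If this holds for all $i$, then

$$\chi r(1-\Psi(1))=\sum_i\frac{(2-\omega)u_i\bar u_i}{2-\omega u_i}=\sum_i\frac{\lambda_i\theta}{(\lambda_i+\theta)(\lambda_i+a\theta)}=\frac{D(\theta)-D(a\theta)}{a-1}.$$

Thus $\rho<1$ exactly when $a\theta\in\mathcal I$ and $D(a\theta)<r$. In that case, (6) shows that a slight increase of $|\theta|$ makes both terms in (3) smaller than $r$, so $r>r_c$.

Conversely, suppose both terms in (3) are smaller than $r$ at some admissible $\theta_c$. By convexity, there is a root strictly between $0$ and $\theta_c$ with $\theta D'(\theta)<0$. This is the root with $\chi>0$. Since $a\theta$ lies strictly between $\theta$ and $a\theta_c$, convexity gives $D(a\theta)<r$. □

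### B.2 The one-step estimate

Assume Condition 3.1. Put $U=\operatorname{diag}(u_i)$, $\bar U=I-U$, $J=\operatorname{sign}U$, $Y=R|U|^{1/2}$, $M=RHR^\top/\theta$, and

$$X=\begin{bmatrix}J\bar U&Y^\top\\Y&0\end{bmatrix}.$$

Block inversion gives $(X^{-1})_{22}=-M^{-1}$, $(X^{-1})_{12}=J\bar U^{-1}Y^\top M^{-1}$, and

$$\hat T:=|U|^{1/2}T|U|^{-1/2}=I-\omega Y^\top M^{-1}YJ\bar U^{-1}=(1-\omega)I+\omega J\bar U(X^{-1})_{11}.\tag{8}$$

We use the following results for a real symmetric Gaussian matrix $X$ of order $d$. Let $\tilde X=X-\mathbb EX$ and $\sigma^2=\|\mathbb E\tilde X^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. For $\operatorname{Im}Z\succ0$, the Dyson equation

$$G=(\mathbb EX-Z-\mathbb E[\tilde XG\tilde X])^{-1}$$

has a unique solution $G(Z)$ with $\operatorname{Im}G\succ0$, the Stieltjes transform of the associated free model (Helton et al., 2007). Bandeira et al. (2023, Theorems 2.1 and 2.8) prove:

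- With probability at least $1-e^{-t^2}$, all eigenvalues of $X$ lie within $C(\sqrt{v\sigma}\log^{3/4}d+vt)$ of the support of the measure with Stieltjes transform $z\mapsto d^{-1}\operatorname{tr}G(zI)$.
- $\|\mathbb E(X-Z)^{-1}-G(Z)\|\le v^2\sigma^2\|(\operatorname{Im}Z)^{-5}\|$.

For our matrix, $\sigma^2\le K$ and $v^2\le2K/r$. We call a probability *overwhelming* if it is at least $1-C\exp(-cr^{1/4})$.

**Lemma B.1.** *Let $r\ge C\log^3n$. For a constant $C_1$, the event $\Omega=\{\|X^{-1}\|\le C_1\}$ has probability at least $1-e^{-cr}$. Fix unit vectors $x,y$ and a real matrix $Z=\operatorname{diag}(z_1,\dots,z_n,\zeta I_r)$ with $\|Z\|\le1$. With overwhelming probability,*

$$\begin{aligned}x^\top X^{-1}y&=x^\top\operatorname{diag}(J,-I_r)\,y+O(r^{-1/16}),\\ x^\top X^{-1}ZX^{-1}x&=x^\top\operatorname{diag}\big((z_i+h_Z|u_i|)_i,\ h_ZI_r\big)\,x+O(r^{-1/16}),\end{aligned}$$

*where $h_Z=(\zeta+r^{-1}\sum_i|u_i|z_i)/\chi$.*

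*Proof.* Allow $Z$ to be complex. For $G=\operatorname{diag}(g_1,\dots,g_n,hI_r)$, the Dyson equation reads

$$g_i=\frac1{J_i\bar u_i-z_i-|u_i|h},\qquad \Phi(h,Z):=\frac1h+\zeta+\frac1r\sum_i|u_i|g_i=0.$$

At $Z=0$, it is solved by $h=-1$ and $g_i=J_i$, and there $\partial_h\Phi=-\chi$. By Condition 3.1, $\Phi$ is holomorphic and bounded by $C$ for $|h+1|,\|Z\|\le c$. Cauchy's estimates and Rouché's theorem give a holomorphic solution for $\|Z\|\le c'$, with derivatives bounded independently of the dimension. It is real for real $Z$. Its derivative at $0$ in the direction $Z$ is the diagonal matrix in the second formula of the lemma.

The derivative in the direction $I$ is at least $I$. After decreasing $c'$, this solution therefore has positive imaginary part at $Z+i\eta I$, for small real $Z$ and small $\eta>0$. It thus equals $G$ at those points. By Stieltjes inversion, the support above avoids a fixed neighborhood of zero. The first cited estimate with $t=c\sqrt r$ proves the claim about $\Omega$.

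Let $\eta=r^{-1/8}$ and $s\in\{0,r^{-1/16}\}$. The variable $x^\top(X-sZ-i\eta I)^{-1}y$ is $Cr^{-1/2}\eta^{-2}$-Lipschitz in the underlying standard Gaussians. Its mean is within $C/(r\eta^5)$ of $x^\top G(sZ+i\eta I)y$. On $\Omega$, removing $i\eta I$ costs $O(\eta)$. Gaussian concentration thus gives, with overwhelming probability,

$$x^\top(X-sZ)^{-1}y=x^\top G(sZ)y+O(r^{-1/8}).$$

The case $s=0$ is the first formula, and the difference quotient in $s$ gives the second. □

Define the nonnegative matrix $L$ by

$$(Lb)_j=t_j^2b_j+\frac{\omega^2|u_j|}{\chi r}\sum_i|u_i|\bar u_i^2b_i.$$

Expand the square in (8) and apply Lemma B.1 with $z_i=\bar u_i^2b_i$ and $\zeta=0$. For fixed $x\in\mathbb R^n$ and $b>0$, with overwhelming probability,

$$\|\hat Tx\|_b^2=\|x\|_{Lb}^2+O(r^{-1/16}\|b\|_\infty\|x\|^2).\tag{9}$$

### B.3 Proof of Theorem 3.1(a)

**Step 1: Powers of $L$.** The positive vector with entries $|u_j|/(\rho-t_j^2)$ is an eigenvector of $L$ with eigenvalue $\rho$. Thus $\rho$ is the spectral radius, and $\rho\le\|L\|_\infty\le C$.

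We also have $\rho\ge c$. This is clear if some $t_j^2>1/4$. Otherwise all $u_j\ge1/4$, so $n\le4r$, and (6) gives $\rho\ge\omega^2\sum_iu_i^2\bar u_i^2/(\chi r)\ge\omega^2\chi/4$.

Fix $\delta\in(0,1)$ and put $s=(1+\delta)\rho$, so that $\Psi(s)\le1/(1+\delta)$. Set

$$b_j=\frac{1+B|u_j|}{s-t_j^2},\qquad B=\frac{\omega^2}{(1-\Psi(s))\chi r}\sum_i\frac{|u_i|\bar u_i^2}{s-t_i^2}.$$

Then $sb-Lb=\mathbf 1$ and $c\le b_j\le C_\delta$. In particular, $\|L^k\mathbf 1\|_\infty\le C_\delta s^k$.

**Step 2: Upper bound.** By (9), with overwhelming probability,

$$\|\hat Tx\|_b^2\le(s+C_\delta r^{-1/16})\|x\|_b^2.\tag{10}$$

By (6), conjugation by $|U|^{1/2}$ changes logarithms of norms by $O(\log r)$. The exceptional event is therefore negligible, and the drift principle gives $\gamma\le\frac12\log s+o(1)$ as $r\to\infty$.

**Step 3: Lower bound.** Fix $\Lambda\ge1$, and take $m=\lceil\Lambda\log r\rceil$ and $\delta=1/(32\Lambda)$. Some coordinate $j$ satisfies $(L^m\mathbf 1)_j\ge\rho^m$. Start from the $j$-th coordinate vector $x_0$ and let $x_k=\hat T_kx_{k-1}$.

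At each step $k\le m$, apply (10), and apply (9) with the weights $L^{m-k}\mathbf 1$, conditionally on the past. With overwhelming probability, $\|x_k\|^2\le C_\delta s^k$ for all $k\le m$, and telescoping gives

$$\|x_m\|^2\ge(L^m\mathbf 1)_j-C_\delta mr^{-1/16}s^m\ge\rho^m/2.$$

The last inequality holds for large $r$ because $(s/\rho)^m\le2r^{1/32}$. Hence $\ell_m\ge\frac m2\log\rho-C\log r$ for large $r$, with $C$ independent of $\Lambda$. By (5), $\gamma\ge\frac12\log\rho-C/\Lambda$. Taking $\Lambda$ large completes the proof. □

### B.4 Proof of Theorem 3.1(b)

**Step 1: A strict margin.** Put $r'=r/(1+\varepsilon/2)$. After a possible change of sign of $H$, there is $\theta_c>0$ with

$$a\theta_c\in\mathcal I,\qquad D(\theta_c)\le r',\qquad D(a\theta_c)\le r'.\tag{11}$$

As in B.1, the root $\theta$ lies in $(0,\theta_c)$. By (7), $\theta\le\theta_c/(1+\varepsilon/2)$. Hence $0<u_i\le2/\omega-c$ for all $i$.

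For $s>1$ close to one,

$$D(s\theta)=\sum_i\frac{u_i}{1+(s-1)\bar u_i}\le r-(s-1)\chi r+C(s-1)^2r.$$

So $D(s\theta)\le(1-c)r$ for a fixed $s\in(1,a)$. Convexity and (11) give $D(a\theta)\le(1-c)r$, and (4) gives $\Psi(1)\le1-c$.

Take $b_j=u_j/(1-t_j^2)=1/(\omega(2-\omega u_j))$, which lies in $[c,C]$. Then $(Lb)_j=b_j-(1-\Psi(1))u_j$.

**Step 2: Relative accuracy.** We claim that every coordinate vector $\mathbf e_j$ satisfies

$$\mathbb E\big[\|\hat T\mathbf e_j\|_b^2;\Omega\big]\le b_j-cu_j.\tag{12}$$

Fix a small $\tau>0$. If $u_j\ge\tau$, the claim follows from (9) for large $r$, since $\hat T$ is bounded on $\Omega$. If $u_j<\tau$, use (8) to write

$$\|\hat T\mathbf e_j\|_b^2=b_j-\frac{2\omega b_ju_j}{\bar u_j}\,w_j^\top M^{-1}w_j+\frac{\omega^2u_j}{\bar u_j^2}\,\|Y^\top M^{-1}w_j\|_b^2.$$

With $x=(0,w_j)$ and $Z=\operatorname{diag}((\bar u_i^2b_i)_i,0)$, the two random factors equal $-x^\top X^{-1}x$ and $x^\top X^{-1}ZX^{-1}x$. On $\Omega$, both have modulus at most $C\|w_j\|^2$.

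Form $X'$ by replacing $w_j$ with an independent copy $w_j'$. Then $X'$ is independent of $x$, and $\|X-X'\|\le\sqrt\tau(\|w_j\|+\|w_j'\|)$. Apply Lemma B.1 to $X'$ and compare the two inverses by the resolvent identity. The expectations of the two factors on $\Omega$ are then $1$ and $\Psi(1)/\omega^2$, up to $O(\sqrt\tau+r^{-1/16})$. Since $2\omega b_j\ge1$, this proves (12) once $\tau$ is small and $r$ is large.

**Step 3: Contraction.** Changing the sign of a column of $R$ preserves $\Omega$ and conjugates $\hat T$ by a diagonal sign matrix. Therefore $\mathbb E[\hat T^\top\operatorname{diag}(b)\hat T;\Omega]$ is diagonal. For $\|x\|_b=1$, (12) and $\log t\le t-1$ give

$$\mathbb E\log\|\hat Tx\|_b^2\le-c\min_iu_i+Ce^{-cr}\log(n\kappa).$$

By (6) and $r\ge C\log^3(n\kappa)$, the first term dominates. The drift principle completes the proof. □

### B.5 Proof of Proposition 3.1

Assume $\operatorname{tr}H\ge0$. Let $W$ be an orthonormal basis of $V$, so that $\Pi=W(W^\top HW)^{-1}W^\top H$. Put $\sigma=C_0\sqrt\delta$, where $\delta\le1/2$ is chosen in Case 1.

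**Case 1: $\operatorname{tr}H\le2\sigma n$.** By (F3), $\|W^\top HW\|\le3\sigma$ with probability $1-o(1)$. Let $e$ be a unit vector. By (F2) and the Paley–Zygmund and Markov inequalities, with probability at least $1/24$,

$$\|W^\top He\|^2\ge\frac r{2n\kappa^2}\qquad\text{and}\qquad\|W^\top e\|^2\le\frac{24r}n.$$

For small $\delta$, it follows that $\|WW^\top e-\omega\Pi e\|^2\ge cr/(\delta n)$ with probability at least $1/25$. Here $c\le1$ does not depend on $\delta$. Since

$$\|Te\|^2=\operatorname{dist}(e,V)^2+\|WW^\top e-\omega\Pi e\|^2,$$

(F2) gives $\mathbb E\log\|Te\|^2\ge-Cr/n+\frac1{25}\log(1+cr/(\delta n))$. For small $\delta$, this is at least $r/n$, and the drift principle applies.

**Case 2: $\operatorname{tr}H>2\sigma n$.** Take $m=n^2$. By (F3), with probability $1-o(1)$, all of the first $m$ compressions satisfy $0\prec W^\top HW\preceq I$.

Let $\varphi(e)=-e^\top He$. We have $T^\top HT=H-\omega(2-\omega)H\Pi$ and $\|He\|^2\ge\varphi(e)/\kappa$. At each such step, therefore,

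$$\varphi(Te)\ge\varphi(e)+\omega(2-\omega)\|W^\top He\|^2\ge(1+c\beta)\varphi(e),$$

where $\beta=\|W^\top He\|^2/\|He\|^2$ and $c=\omega(2-\omega)/\kappa$. Along a trajectory, the variables $\beta$ are i.i.d. with the law in (F2). By Chebyshev's inequality, their sum is at least $mr/(2n)$ with probability $1-o(1)$.

Start from a unit eigenvector $e$ with negative eigenvalue. Since $\varphi(x)\le\|x\|^2$, we get $\log\|T_m\cdots T_1e\|\ge cnr$ with probability $1-o(1)$. By (F2), the negative part of this logarithm has $L^2$ norm at most $Cnr$. Hence $\ell_m\ge cnr$, and (5) gives $\gamma\ge cr/n$. □

### B.6 Proof of Proposition 3.2

Pass to a subsequence along which the spectral distribution of $H$ converges to a measure $\mu$. By Silverstein & Bai (1995), who allow eigenvalues of both signs, the spectral distribution of $RHR^\top$ converges in probability to a measure $\tilde\mu$. Its Stieltjes transform $\mathfrak m(z)=\int(x-z)^{-1}d\tilde\mu(x)$ satisfies

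$$1+z\mathfrak m=\frac1\alpha\int\frac{\lambda\mathfrak m}{1+\lambda\mathfrak m}\,d\mu(\lambda).\tag{13}$$

Write $\mathfrak m_\eta=\mathfrak m(i\eta)$. As $\eta\downarrow0$, this stays bounded. Otherwise the right side of (13) would tend to $1/\alpha>1$ along a sequence, while the left side has real part at most one. Equation (13) also keeps $\mathfrak m_\eta$ away from zero.

**Step 1: The inverse second moment is finite.** Let

$$m_2=\int x^{-2}d\tilde\mu=\lim_{\eta\downarrow0}\operatorname{Im}\mathfrak m_\eta/\eta,$$

and suppose $m_2=\infty$. Fix $\eta>0$. Let $G=(RHR^\top-i\eta I)^{-1}$, and let $G_j$ be the same matrix with column $j$ of $R$ omitted. Then $Gw_j=G_jw_j/(1+\lambda_jw_j^\top G_jw_j)$. The vector $w_j$ is independent of $G_j$, and $|\operatorname{tr}(G-G_j)|\le1/\eta$. Thus, in probability and uniformly in $j$,

$$w_j^\top G_jw_j\to\mathfrak m_\eta,\qquad\|G_jw_j\|^2\to\operatorname{Im}\mathfrak m_\eta/\eta.$$

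For any prescribed $\Gamma$, a small enough $\eta$ therefore gives $\max_j\mathbb P(\lambda_j^2\|Gw_j\|^2<4\Gamma^2)\to0$. By Markov's inequality, $\sum_je_j^2\lambda_j^2\|Gw_j\|^2\ge2\Gamma^2$ with probability $1-o(1)$, uniformly over unit $e$.

Condition on the columns of $R$ up to sign. This fixes $G$ and makes $GRHe=\sum_je_j\lambda_jGw_j$ a Rademacher sum. The fourth moment of its norm is at most three times the squared second moment. By Paley–Zygmund, $\|GRHe\|\ge\Gamma$ with probability at least $1/12-o(1)$.

Since $\alpha<1$, we have $\sigma_{\min}(R^\top)\ge c$ with probability $1-o(1)$. Also, $\|\Pi e\|\ge\sigma_{\min}(R^\top)\|GRHe\|$. With (F2), this gives $\mathbb E\log\|Te\|\ge\frac1{13}\log(c\Gamma-1)-C$ for large $\Gamma$ and $n$. By the drift principle, $\gamma\to\infty$, a contradiction.

**Step 2: A limiting real shift.** Since $m_2<\infty$, $\mathfrak m_\eta$ tends to a nonzero real number, which we call $1/\theta$. Dividing (13) by $\mathfrak m_\eta$ and taking imaginary parts gives

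$$\frac1\alpha\int\Big|\frac{\lambda\mathfrak m_\eta}{1+\lambda\mathfrak m_\eta}\Big|^2d\mu=1-\frac{\eta|\mathfrak m_\eta|^2}{\operatorname{Im}\mathfrak m_\eta}\longrightarrow1-\frac1{\theta^2m_2}<1.$$

Let $u(\lambda)=\lambda/(\lambda+\theta)$. Fatou's lemma gives $\mu(\{-\theta\})=0$ and $\int u^2d\mu<\alpha$. Uniform integrability in (13) gives $\int u\,d\mu=\alpha$.

**Step 3: Removing the eigenvalues near the pole.** Take a small $\tau>0$ such that $-\theta\pm\tau$ are not atoms of $\mu$. Let $E=\{i:|\lambda_i+\theta|\le\tau\}$. The subscripts $E$ and $0$ will refer to these coordinates and to the remaining ones.

On the window $\{|\lambda+\theta|\le\tau\}$, we have $|u|\ge1/(\kappa_0\tau)$ almost everywhere. Since $u\in L^2(\mu)$, the window has measure $o(\tau^2)$, and the integral of $|u|$ over it is $o(\tau)$.

Let $F(s)=\int_{|\lambda+\theta|>\tau}\lambda/(\lambda+s)\,d\mu$, so that $F(\theta)=\alpha+o(\tau)$. For $|s-\theta|\le\tau/4$, we have $|\lambda+s|\ge|\lambda+\theta|/2$ outside the window. By dominated convergence, uniformly in these $s$ as $\tau\to0$,

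$$F'(s)\to-\frac{\alpha-\int u^2d\mu}\theta\neq0,\qquad\int_{|\lambda+\theta|>\tau}\frac{\lambda^2}{(\lambda+s)^2}\,d\mu\to\int u^2d\mu.$$

Hence $F-\alpha$ changes sign on this interval. For small fixed $\tau$ and large $n$, the pair $(H_0,r)$ is therefore $K_\tau$-regular. Its root $\theta_0$ satisfies $|\theta_0-\theta|\le\tau/4$, and its parameter $\chi_0$ is bounded below independently of $\tau$.

If $E$ is empty infinitely often for one such $\tau$, we are done. Otherwise, for each such $\tau$, we have $1\le|E|\le\tau^2r$ for large $n$. We show that this is impossible.

**Step 4: Amplification near the pole.** Below, $C$ does not depend on $\tau$. Put $A=(R_0H_0R_0^\top)^{-1}$. Apply Lemma B.1 to $H_0$ with the last $r$ coordinate vectors, $z=0$ and $\zeta=1$. With overwhelming probability,

$$r^{-1}\operatorname{tr}A=1/\theta_0+o(1),\qquad r^{-1}\|A\|_F^2=1/(\theta_0^2\chi_0)+o(1)\le C.\tag{14}$$

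Let $e$ be any vector for which $v=e_E$ has norm one. The vector $e'=(I-\Pi)e$ has the form $e-R^\top p$ and satisfies $RHe'=0$. Solving for $p$ gives $p=p_0+AR_EH_Ee'_E$, where $p_0=AR_0H_0e_0$. Consequently,

$$Ne'_E=v-R_E^\top p_0,\qquad N=I+R_E^\top AR_EH_E.$$

Since $Te=(1-\omega)e+\omega e'$, we obtain

$$\|(Te)_E\|\ge\frac{|P|}{\|N^\top v\|},\qquad P:=v^\top N(Te)_E=(1-\omega)v^\top Nv+\omega-\omega v^\top R_E^\top p_0.$$

Condition on $R_0$. Then $P$ is a polynomial of degree at most two in the Gaussian entries of $R_E$, and

$$\mathbb E\big\|(R_E^\top AR_E-r^{-1}(\operatorname{tr}A)I)v\big\|^2=(|E|+1)\|A\|_F^2/r^2.$$

On the event (14), we have $|1+\lambda_ir^{-1}\operatorname{tr}A|\le C\tau$ for $i\in E$. Hence $\mathbb E\|N^\top v\|^2\le C\tau^2$ and $\mathbb EP\ge\omega-C\tau\ge\omega/2$. By (F1) and Jensen's inequality,

$$\mathbb E\big[\log\|(Te)_E\|\ \big|\ R_0\big]\ge\log(1/\tau)-C.$$

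Outside that event, we use that $P$ has constant term $1$ and at most $n^2$ variables. Let $Q$ be the symmetric matrix of its quadratic part in standard Gaussians. Then $\|P\|_{L^2}^2\ge(1+\operatorname{tr}Q)^2+2\|Q\|_F^2\ge c/n^2$. The conditional expectation above is thus at least $-C\log n-\log(1+\|A\|)$. By Lemma A.1, the exceptional event costs $o(1)$, uniformly in $e$.

The drift principle for the seminorm $\|e_E\|$ now gives $\gamma\ge\log(1/\tau)-C$ for large $n$. Since $\tau$ can be arbitrarily small, this contradicts the upper bound on $\gamma$. □

### B.7 Proof of Theorem 3.2

Since $H$ is indefinite, $\mathcal I\subset(-1,1)$. On $\mathcal I$, every term of $D$ is at least $1/(1+\kappa)$, so $r_c\ge n/(1+\kappa)$.

**Attraction.** Let $r\ge(1+\varepsilon)r_c$, and take $\theta_c\in(0,1)$ as in (11). By convexity,

$$\operatorname{tr}H^{-1}=-D'(0)\ge(n-r')/\theta_c\ge\varepsilon n/3.$$

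Suppose first that $r>(1-\delta)n$. With $W$ an orthonormal basis of $V^\perp$,

$$I-\Pi=H^{-1}W(W^\top H^{-1}W)^{-1}W^\top.$$

Apply (F3) to $H^{-1}$ and to $ee^\top$, where $e$ is a unit vector. For a small fixed $\delta$, we get $\|Te\|\le|1-\omega|+C\delta^{1/4}<1$ with probability at least $1-4e^{-\delta n}$. The drift principle gives $\gamma\le-c$.

Suppose next that $r\le(1-\delta)n$. At the root $\theta\in(0,\theta_c)$, we have $0<u_i<2/\omega$ and $\delta n\le n-r=\sum_i\bar u_i\le n\kappa\theta$. By (6) and convexity,

$$\chi r\ge\theta\,\frac{r-r'}{\theta_c-\theta}\ge\frac\delta\kappa(r-r')\ge cr.$$

So Condition 3.1 holds with a fixed $K$, and Theorem 3.1(b) gives $\gamma\le-c$.

**Repulsion.** By Proposition 3.1, it suffices to show $\gamma\ge c$ when $\delta n\le r\le(1-\varepsilon)r_c$, with $\delta$ as in that proposition. If this fails, there is a sequence of such pairs with $n\to\infty$, $r/n\to\alpha\in(0,1)$ and $\limsup\gamma\le0$. By Proposition 3.2, we may assume that it is $K$-regular. Theorem 3.1(a) then gives $\rho\le1+o(1)$.

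Since $t_i^2<\rho$, and $|u_i|\ge c$ by (6), we have $u_i\ge c$ for large $n$. Fix $\omega'\in(0,\omega)$ such that $a'=2/(2-\omega')$ satisfies $s:=a'/a>1-\varepsilon$. For large $n$ and all $i$,

$$0<\rho-t_i^2=\omega^2u_i\Big(\frac{\rho-1}{\omega^2u_i}+\frac2\omega-u_i\Big)\le\omega^2u_i\Big(\frac2{\omega'}-u_i\Big).$$

Hence $0<u_i<2/\omega'$, and the function $\Psi$ for the step length $\omega'$ satisfies

$$\Psi_{\omega'}(1)=\frac1{\chi r}\sum_i\frac{u_i\bar u_i^2}{2/\omega'-u_i}\le\Psi(\rho)=1.$$

Lemma 3.1 for $\omega'$ gives $a'\theta\in\mathcal I$ and $D(a'\theta)\le r$. Now use the shift $s\theta$ in (3). Since $as\theta=a'\theta$, and $D(s\theta)\le r/s$ by (7), we obtain $r_c\le r/s<r/(1-\varepsilon)$. This contradicts $r\le(1-\varepsilon)r_c$. □
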